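\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\sh}{\operatorname{sh}}

\begin{document}

\title{Projective Models for Trees with Exchangeable Branch Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that, in a random tree, the subtree spanned by the root and any finite set of leaves has exchangeable branch lengths given its topology. This symmetry underlies the invariant tests of Bharath, Kambadur, Dey, Rao and Baladandayuthapani, and we determine the models that have it. Although the assumption concerns only lengths, it forces the topology to be exactly uniform given the degree sequence, even in a finite tree. With infinitely many leaves, every such model is a unique mixture of two kinds of trees: inhomogeneous continuum random trees whose lengths are passed through a subordinator, and $\mathbf p$-trees with independent edge lengths. No moment, density, Markov or self-similarity condition is needed. In particular, up to an independent random scale, the Brownian Continuum Random Tree is the only compact binary model with exchangeable branch lengths. We also give an exact goodness-of-fit test for the whole class, consistent estimators of its parameters, and one- and two-sample tests for binary trees that remain valid where the $\chi^2$ and $F$ tests fail.
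\end{abstract}

\maketitle

\section{Introduction}
Large trees are often analysed through a sample of their leaves. A model for such data must specify the distribution of the subtree spanned by each sample, and these distributions must agree when leaves are discarded. Discarding a leaf can fuse two branches into one. It is therefore far from automatic that a symmetry between the branches of a tree is inherited by its subtrees.

Bharath et al.\ \cite{BKDRB} base their tests for tree-structured data on just such a symmetry. Among their requirements for a model are\\
(i) \emph{uniform sampling} of the topology;\\
(ii) \emph{projectivity} under deletion of leaves;\\
(iii) \emph{indifference to the labels} of leaves and branches, including invariance under all permutations of the branch lengths.\\
They meet these requirements with the finite-dimensional distributions of the Brownian Continuum Random Tree (CRT) of Aldous \cite{A1,A3}, which have one scale parameter, and derive $\chi^2$ and $F$ tests. Are there other models? To answer this we drop (i) and the symmetry between leaves, allow arbitrary degrees, and look for all projective models with exchangeable branch lengths.

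Symmetry between \emph{leaves} is well understood. Aldous \cite{A3} represented leaf-exchangeable families satisfying a tightness condition as samples from a random real tree. Representations without that condition are known for hierarchies \cite{FHP}, tree growth chains \cite{EGW,Ge} and ultrametrics \cite{Gu}. These theorems leave the law of the underlying tree arbitrary. Results that single out particular laws start from a branching property. For instance, Haas, Pitman and Winkel \cite{HPW} characterize the stable trees among self-similar fragmentation trees by invariance under re-rooting.

For symmetry between \emph{branches}, examples are known. The density formulas of Aldous and Pitman \cite{AP1,AP2} show that inhomogeneous continuum random trees (ICRTs) have it. These trees are limits of the $\mathbf p$-trees of Camarri and Pitman \cite{CP}, and Blanc-Renaudie \cite{BR} proved that ICRTs and $\mathbf p$-trees are the limits of uniform trees with given degrees. In those works the law of the topology is prescribed from the start. We know of no earlier converse, even for binary trees.

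Our first result is that the law of the topology need not be prescribed: projectivity and exchangeable lengths imply (i). The proof compares two branches through the bounded statistic $(X_e-X_{e'})/(X_e+X_{e'})$, and so needs no integrability. Our second result is a de Finetti theorem listing all models with infinitely many leaves. The list is infinite-dimensional even for binary trees, where there is one extreme model for each strictly increasing subordinator. The model of \cite{BKDRB} is the case of pure drift. The passage to the limit follows the sufficiency method of Diaconis and Freedman \cite{DF} and uses the limit theorem of \cite{BR}. Subordinators enter much as L\'evy processes do in the theory of exchangeable increments \cite{K}.

Section \ref{prelim} fixes notation. Section \ref{uniform} treats the topology, and Section \ref{models} gives the models and the representation theorem. Section \ref{tests} concerns testing and estimation, and Section \ref{disc} discusses the hypotheses. All proofs are in the Supplementary Material that follows the references.

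\section{Notation and technical preliminaries}\label{prelim}
\noindent\underline{\emph{Trees and shapes}}: Let $B\subset\mathbb N=\{1,2,\ldots\}$ be finite and nonempty. A \emph{$B$-shape} is a finite unordered tree, with no vertex of degree two, whose vertices of degree one are labelled bijectively by $B\cup\{0\}$. Vertex $0$ is the root and the elements of $B$ are the leaves. We write $|t|$ for the number of branches (edges) of a shape $t$. A \emph{$B$-tree} $T$ consists of a $B$-shape $\sh(T)$ and a length $X_e\in(0,\infty)$ for each branch $e$.

\noindent\underline{\emph{Degree sequences}}: The degree sequence $d=(d_1\ge\cdots\ge d_m)$ of a shape lists the numbers of children of its internal vertices. Thus $d_m\ge2$, and the shape is \emph{binary} if no $d_i$ exceeds $2$. We set $d_i=0$ for $i>m$ and
\[
M=\sum_i d_i,\qquad \sigma^2=\sum_i d_i(d_i-1).
\]
The shape has $N=M+1$ branches. Given a multiset $y$ of $N$ positive numbers, let $Q_{d,y}$ be the law of the following tree: choose a shape uniformly among those with degree sequence $d$, and assign the lengths $y$ to its branches in an independent, uniformly random order.

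\noindent\underline{\emph{Projective models}}: The \emph{restriction} of a tree to a set $B$ of leaves is the subtree spanned by $B\cup\{0\}$, with vertices of degree two suppressed and the lengths of fused branches added. This is the $L$-tree of \cite{BKDRB}. A \emph{projective model on $A\subset\mathbb N$} is a family of random $B$-trees $T_B$, indexed by the finite nonempty subsets of $A$, such that $T_B$ is the restriction of $T_{B'}$ whenever $B\subset B'$. For finite $A$ this is just one random $A$-tree. We write $T_k$ for $T_{\{1,\ldots,k\}}$.

\noindent\underline{\emph{Exchangeable branch lengths}}: The property under study is
\begin{equation}\label{E}
\text{for every $B$, the branch lengths of $T_B$ are exchangeable given $\sh(T_B)$.}\tag{E}
\end{equation}
Under \eqref{E}, for a $B$-shape $t$ and a list $\lambda=(\lambda_1,\ldots,\lambda_r)$ of $r\le|t|$ positive numbers, the quantity
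\[
\phi_t(\lambda)=E\Big[\exp\Big(-\sum_{j=1}^r\lambda_jX_{f_j}\Big);\ \sh(T_B)=t\Big]
\]
is the same for every choice of distinct branches $f_1,\ldots,f_r$. For $r=0$ it is $P(\sh(T_B)=t)$.

\section{Uniformity of the topology}\label{uniform}
For a single set $B$, exchangeability of the lengths says nothing about the shape, since any shape can be given i.i.d.\ lengths. When it is imposed on the restrictions as well, it determines the law of the shape given the degrees.

\begin{theorem}\label{rigid}
Consider a projective model on a finite or infinite set that satisfies \eqref{E}. Let $t$ and $t'$ be $B$-shapes with the same degree sequence and $N\ge3$ branches. Then
\[
P(\sh(T_B)=t)=P(\sh(T_B)=t').
\]
More generally, $\phi_t(\lambda)=\phi_{t'}(\lambda)$ for every list $\lambda$ of length at most $(N-3)/2$.
\end{theorem}

In particular, a binary model satisfying \eqref{E} is uniform over the $(2k-3)!!$ binary shapes with $k$ leaves. A non-uniform binary shape, such as the Yule shape with four or more leaves, cannot be given lengths satisfying \eqref{E}, however the lengths are allowed to depend on it.

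The mechanism is visible with three leaves. Let $e,e'$ be two branches of $T_2$. By \eqref{E} for $T_2$, the ratio $(X_e-X_{e'})/(X_e+X_{e'})$ has mean zero. By \eqref{E} for $T_3$, its conditional mean is $1/3$ if leaf $3$ is attached inside $e$, is $-1/3$ if leaf $3$ is attached inside $e'$, and is $0$ otherwise. The two attachments are therefore equally likely. The proof extends this from one leaf to a vertex of any degree.

\section{Generative models and the representation theorem}\label{models}
\subsection{Construction of the models}
Let $\Theta$ be the set of sequences $\theta_1\ge\theta_2\ge\cdots\ge0$ with $\sum_{i\ge1}\theta_i^2\le1$, and put $\theta_0=(1-\sum_{i\ge1}\theta_i^2)^{1/2}$. Call $\theta$ \emph{discrete} if $\theta_0=0$ and $\sum_i\theta_i<\infty$, and \emph{continuous} otherwise.

We recall the line-breaking construction of \cite{AP2,CP}. Take independent Poisson processes $\xi_{i,1}<\xi_{i,2}<\cdots$ of rate $\theta_i$ on $(0,\infty)$, for $i\ge1$, and an independent Poisson process of pairs $(a,b)$ with intensity $\theta_0^2$ on $\{0<a<b\}$. Each $\xi_{i,j}$ with $j\ge2$ is a \emph{cut point} with \emph{glue point} $\xi_{i,1}$. Each pair gives a cut point $b$ with glue point $a$. There are infinitely many cut points, and on average at most $x^2/2$ of them lie in $(0,x]$. List them as $\eta_1<\eta_2<\cdots$, with glue points $\zeta_1,\zeta_2,\ldots$.

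Start with $[0,\eta_1]$, rooted at $0$. For $1\le j<k$, attach $(\eta_j,\eta_{j+1}]$ by its left end to $\zeta_j$. Placing leaf $j$ at $\eta_j$ gives the shape of $T_k$. Its branches $e$ correspond to the intervals $I_e$, open on the left and closed on the right, into which $\eta_1,\ldots,\eta_{k-1},\zeta_1,\ldots,\zeta_{k-1}$ divide $(0,\eta_k]$. We assign lengths in one of two ways.
\begin{enumerate}[(i)]
\item For continuous $\theta$, let $Z$ be an independent, strictly increasing, unkilled subordinator with $E\exp(-\lambda Z(x))=\exp(-x\Phi(\lambda))$. Let $X_e$ be the increment of $Z$ over $I_e$. Denote the law of $(T_k)_{k\ge1}$ by $P_{\theta,\Phi}$.
\item For discrete $\theta$, give the points $\xi_{i,j}$ independent weights with a common law $\nu$ on $(0,\infty)$. Let $X_e$ be the total weight in $I_e$. Denote the law by $P_{\theta,\nu}$.
\end{enumerate}
Both are projective models on $\mathbb N$. With $Z(x)=x$, model (i) is the ICRT with parameter $\theta$, and $\theta=0$ gives the Brownian CRT. Model (ii) is the $\mathbf p$-tree with $p_i$ proportional to $\theta_i$, with the root and the sampled leaves attached as pendant edges and with i.i.d.\ edge lengths. For $\theta_1=1$ it is a star. The operation in (i) differs from the subordination of trees in \cite{LG}, since it leaves the shapes unchanged.

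\subsection{The representation}
\begin{theorem}\label{main}
For a projective model on $\mathbb N$, the following are equivalent.
\begin{enumerate}[(a)]
\item The model satisfies \eqref{E}.
\item For every $k$, given its degree sequence $d$ and its multiset $y$ of branch lengths, $T_k$ has law $Q_{d,y}$.
\item The law of $(T_k)_{k\ge1}$ is a mixture of the laws $P_{\theta,\Phi}$, with $\theta$ continuous, and $P_{\theta,\nu}$, with $\theta$ discrete.
\end{enumerate}
The mixing measure in (c) is unique. The laws listed there are therefore exactly the extreme models satisfying \eqref{E}.
\end{theorem}

By (b), property \eqref{E} implies that the leaves are exchangeable with one another and with the root. It also implies that shape and lengths are independent given the degrees. For star-shaped trees the theorem reduces to de Finetti's theorem.

\subsection{Binary trees}
\begin{corollary}\label{binary}
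A binary projective model on $\mathbb N$ satisfies \eqref{E} if and only if it is a mixture of the laws $P_{0,\Phi}$. For such a model the following are equivalent.
\begin{enumerate}[(a)]
\item The completion of the metric tree $\bigcup_kT_k$ is almost surely compact.
\item The length of the longest branch of $T_k$ tends to zero in probability.
\item The model is the Brownian CRT multiplied by an independent random $c>0$. That is, given $c$, the shape and lengths of $T_k$ have density $c^{-2k}s\exp(-s^2/2c^2)$, where $s$ is the total length.
\end{enumerate}
\end{corollary}

Apart from the planar order, the density in (c) is that of \cite{BKDRB}. Their model is thus the only compact binary one. Without compactness there are many others. For example, a gamma process $Z$ gives a parametric family with densities that meets all three requirements in the Introduction.

\section{Tests and estimation}\label{tests}
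\subsection{An exact goodness-of-fit test}
Theorem \ref{main}(b) says that $(d,y)$ is sufficient for the whole class. To test \eqref{E} from one observed tree, choose any statistic and rank its observed value among its values on $n$ independent draws from $Q_{d,y}$, breaking ties at random. Under every projective model on $\mathbb N$ that satisfies \eqref{E}, the rank is uniform on $\{1,\ldots,n+1\}$. If the statistic depends only on the shape, Theorem \ref{rigid} gives the same conclusion for a finite population of leaves. Each draw needs only two random permutations, by the coding recalled in the Supplementary Material.

\subsection{Consistent estimation of the parameters}
All parameters can be recovered from a single large tree.

\begin{theorem}\label{est}
Let $d_{k,1}\ge d_{k,2}\ge\cdots$ be the degree sequence of $T_k$, and put $\sigma_k^2=\sum_id_{k,i}(d_{k,i}-1)$. The following hold as $k\to\infty$.
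\begin{enumerate}
\item Under $P_{\theta,\Phi}$ and under $P_{\theta,\nu}$, $d_{k,i}/\sigma_k\to\theta_i$ almost surely for every $i\ge1$.
\item Under $P_{\theta,\Phi}$, $\sigma_k^{-1}\sum_e(1-\exp(-\lambda X_e))\to\Phi(\lambda)$ in probability for every $\lambda>0$.
\item Under $P_{\theta,\nu}$, the empirical distribution of the branch lengths converges weakly to $\nu$ almost surely.
\end{enumerate}
\end{theorem}

\subsection{One- and two-sample tests for binary trees}
Let $s_k$ be the total length of $T_k$. When $\theta=0$ and $Z(x)=\mu x$, the variable $s_k^2/\mu^2$ is $\chi^2_{2k}$. This fact underlies the tests of \cite{BKDRB}. (We read their statistic as the squared total length, in line with the change of variables in their supplement.) The calibration does not follow from the symmetry requirements, but it can be repaired by studentizing. Put
\[
\hat\mu=\frac{s_k}{\sqrt{2k}},\qquad \hat w=\frac1{2k}\Big(\sum_eX_e^2-\frac32\hat\mu^2\Big).
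\]

\begin{theorem}\label{student}
Let $T_k$ be drawn from $P_{0,\Phi}$, with $\mu=EZ(1)$ and $v=\operatorname{Var}Z(1)<\infty$, and let $k\to\infty$.
\begin{enumerate}
\item If $v>0$, the two-sided test comparing $s_k^2/\mu^2$ with $\chi^2_{2k}$, at any fixed level, rejects with probability tending to one. So does the two-sided $F$ test applied to two independent copies of $T_k$.
\item Whether $v=0$ or $v>0$, $(\hat\mu-\mu)/\sqrt{\hat w}\Rightarrow N(0,1)$. Let $\hat\mu',\hat w'$ come from an independent tree with $k'\to\infty$ leaves, drawn from a law $P_{0,\Phi'}$ with finite variance and the same $\mu$. Then $(\hat\mu-\hat\mu')/\sqrt{\hat w+\hat w'}\Rightarrow N(0,1)$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{disc}
Positivity of the lengths is needed in Theorem \ref{rigid}, since zero lengths can be put on any shape. Nor can exchangeability be weakened to equality of conditional means. To see this, take the Brownian model and a non-constant positive function $W$ of $\sh(T_3)$ with mean one. Reweight the law by $W$ and divide all lengths by $W$. Every $E[X_e;\sh(T_B)=t]$ is unchanged, but the shape is no longer uniform.

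Dendrograms lie outside the class. If all leaves are at the same height, the two terminal branches of each $T_{\{i,j\}}$ are equal, and \eqref{E} makes the third branch equal to them. Every pair of leaves then separates at half the height, so the tree is a star.

Our classification is complete only for infinitely many leaves. For a finite leaf set, Theorem \ref{rigid} shows that the shape is independent of any $\lfloor(N-3)/2\rfloor$ of the lengths given the degrees. We do not know whether this extends to all $N$ lengths. If it does, the finite models are exactly the mixtures of the laws $Q_{d,y}$.

\newpage
\begin{center}\textbf{SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Definitions}
\noindent\underline{\emph{Path counts}}. If the shape $t$ is a restriction of the shape $u$, each branch $e$ of $t$ is a path in $u$. We write $n_e=n_e(u)$ for the number of branches on this path.

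\noindent\underline{\emph{Insertions, moves and recipes}}. Let $e$ be a branch of $t$, and let $S$ be a finite nonempty set of new leaf labels. The shape $t[e,S]$ is formed by putting a new vertex inside $e$ and joining each element of $S$ to it. It has $|t|+|S|+1$ branches. A \emph{move of $S$ with base $t$} replaces $t[e,S]$ by $t[e',S]$, where $e'\ne e$. A shape has \emph{recipe $(S_1,\ldots,S_q)$ over $u_0$} if it can be obtained from $u_0$ by inserting $S_1,\ldots,S_q$ in that order, each in some branch.

\noindent\underline{\emph{The Foata--Fuchs code}}. Fix a degree sequence $d$ of a shape with $K$ leaves, and consider words in which each letter $i$ occurs $d_i$ times. A \emph{repeat} is a position whose letter has occurred earlier; there are $K-1$ repeats. Break the word just before each repeat. Read the $j$th piece as a path through internal vertices, followed by leaf $j$, and join the root to the first letter. This is a bijection onto the trees with labelled internal vertices in which vertex $i$ has $d_i$ children; see \cite{FF} and \cite[Section 3]{ADMM}. All shapes with degree sequence $d$ have equally many such labellings, so a uniform word gives a uniform shape.

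\section{Technical details and proofs}
\subsection{Uniformity of the topology}
\begin{lemma}\label{recipe}
\begin{enumerate}[(a)]
\item Suppose $u_0$ is a restriction of $u$, and every internal vertex of $u_0$ has the same degree in $u$ as in $u_0$. Then $u$ has a recipe over $u_0$ with one set for each of its other internal vertices, a vertex with $j$ children giving a set of size $j-1$.
\item Two shapes with the same recipe $(S_1,\ldots,S_q)$ over $u_0$ are connected by moves of the sets $S_i$. Each base has at least $|u_0|$ branches.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $U$ be the subtree of $u$ spanned by the root and the leaves of $u_0$. Among the internal vertices of $u$ that are not vertices of $u_0$, choose one, $w$, farthest from $U$. Its neighbours in the direction away from $U$ are leaves. Delete all of them if $w\in U$, and all but one if $w\notin U$; then suppress $w$. This undoes an insertion and changes no other degree. Repeating the step leads to $u_0$.

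(b) We use induction on $q$, the case $q=0$ being trivial. The two shapes have the form $u[g,S_q]$ and $u'[g',S_q]$, where $u$ and $u'$ are connected by moves of $S_1,\ldots,S_{q-1}$. Consider one such move, from $t[f,S_i]$ to $t[f',S_i]$. Since $t$ has two branches, it has a third, $f''$. First move $S_q$ to $f''$. Insertions in different branches of $t$ commute, so
\[
t[f,S_i][f'',S_q]=t[f'',S_q][f,S_i]\quad\text{and}\quad t[f',S_i][f'',S_q]=t[f'',S_q][f',S_i]
\]
differ by a move of $S_i$. We reproduce each move in this way, and finally move $S_q$ to $g'$. The base of a move of $S_i$ has $|u_0|+\sum_{j\ne i}(|S_j|+1)$ branches.
\end{proof}

\begin{lemma}\label{star}
Assume \eqref{E}. If $e\ne e'$ are branches of a $B$-shape $t$ and $\lambda$ has length $r\le|t|-2$, then $\phi_{t[e,S]}(\lambda)=\phi_{t[e',S]}(\lambda)$.
\end{lemma}
\begin{proof}
We use induction on $|S|$, assuming the statement for all smaller sets and all $B$, $t$ and $\lambda$. Choose distinct branches $f_1,\ldots,f_r$ of $t$ other than $e,e'$, and put
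\[
H=\frac{X_e-X_{e'}}{X_e+X_{e'}}\exp\Big(-\sum_j\lambda_jX_{f_j}\Big).
\]
This variable is bounded, and it changes sign when $X_e$ and $X_{e'}$ are exchanged. Hence $E[H;\sh(T_B)=t]=0$.

Let $u$ be a $(B\cup S)$-shape that restricts to $t$. On the event $\sh(T_{B\cup S})=u$, the denominator of $H$ is the sum of the lengths of $n_e+n_{e'}$ branches of $u$. These lengths are exchangeable given the remaining ones, so each contributes the same expected fraction of the sum. Summing over $u$ gives
\begin{equation}\label{balance}
0=\sum_uc(u)\,\phi_u(\lambda^u),\qquad c(u)=\frac{n_e(u)-n_{e'}(u)}{n_e(u)+n_{e'}(u)},
\end{equation}
where the list $\lambda^u$ contains $n_{f_j}(u)$ copies of each $\lambda_j$.

Orient $e$ and $e'$ away from the root. Form $u^*$ from $u$ by exchanging the sequence of vertices inside the path $e$ with the sequence inside the path $e'$, each vertex carrying with it the subtrees that hang from it. This is an involution on the shapes that restrict to $t$, with $c(u^*)=-c(u)$ and $\lambda^{u^*}=\lambda^u$.

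Let $u_0$ be obtained from $u$ by deleting everything that hangs from the interiors of $e$ and $e'$. The paths $f_j$ are unaffected, so $\lambda^u$ has length at most $|u_0|-2$. By Lemma \ref{recipe}(a), $u$ has a recipe over $u_0$. The deletions in the proof of that lemma can be made in $u^*$ in the same order, so $u^*$ has the same recipe. Unless $u$ is $t[e,S]$ or $t[e',S]$, every set in this recipe is a proper subset of $S$. Lemma \ref{recipe}(b) and the induction hypothesis then give $\phi_u(\lambda^u)=\phi_{u^*}(\lambda^u)$. (If $|S|=1$, such a recipe is empty and $u^*=u$.)

All terms of \eqref{balance} therefore vanish or cancel in pairs, except for two. What remains is
\[
0=\tfrac13\phi_{t[e,S]}(\lambda)-\tfrac13\phi_{t[e',S]}(\lambda).\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{rigid}}. Let $d$ be the common degree sequence. We show that all $B$-shapes with this degree sequence are connected by moves of sets of sizes $d_2-1,\ldots,d_m-1$.

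In such a shape, take a vertex with $d_1$ children and choose one leaf at or above each child. The restriction to the chosen set $B_0$ is a star. By Lemma \ref{recipe}(a), the shape has a recipe $(S_2,\ldots,S_m)$ over this star with $|S_i|=d_i-1$. For each partition $(B_0,S_2,\ldots,S_m)$ of $B$ with these sizes, consider the class of shapes that have the $S_i$, in some order, as a recipe over the star on $B_0$. A shape in which all the $S_i$ are inserted along the root branch has every order as a recipe. By Lemma \ref{recipe}(b), each class is therefore connected.

Now let $a\in S_i$ and $b\in B_0$. Insert $S_i$ in the branch leading to $b$, and all the other sets along the root branch. The resulting shape also belongs to the class of the partition with $a$ and $b$ exchanged. Exchanges of this kind connect all partitions with the given sizes, so all the shapes are connected.

For $i\ge2$ we have $2d_i\le d_1+d_i\le N-1$. The base of a move of $S_i$ thus has $N-d_i\ge(N+1)/2$ branches. By Lemma \ref{star}, every move preserves $\phi_\cdot(\lambda)$ when $\lambda$ has length at most $(N-3)/2$. \qed

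\subsection{Properties of uniform shapes}
\begin{lemma}\label{inherit}
Let $T$ have law $Q_{d,y}$, and let $T_B$ be a restriction of $T$. Let $t,t'$ be $B$-shapes with the same degree sequence. Under any bijection between their branches, the measures $P(X\in\cdot\,,\sh(T_B)=t)$ and $P(X\in\cdot\,,\sh(T_B)=t')$ coincide.
\end{lemma}
\begin{proof}
Let $T$ have $K$ leaves. The case $|B|=K$ is clear, so by symmetry take $B=\{1,\ldots,k\}$ with $k<K$. Consider the subtree spanned by $B\cup\{0\}$, keeping its vertices of degree two and its internal labels. It is coded by the string that precedes the $k$th repeat. Each letter occurs in this string as often as the corresponding vertex has children in the subtree. The probability that a uniform word begins with a given string, followed by a repeat, depends only on the letter counts of the string.

Summing over the internal labels shows that the probability of shape $t$ with path counts $(n_e)$ depends only on the degree sequence of $t$ and on $\sum_en_e$. The lengths of $T_B$ are sums over disjoint blocks, of sizes $n_e$, of an independent exchangeable sequence. The claim follows.
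\end{proof}

The next lemma is a version of \cite[Theorem 5]{BR}, which builds on \cite{CP}. We prove it in the form we need. Put $h=M/\sigma$. Since $M\le\sigma^2\le M^2$, we have $1\le h\le\sqrt M$.

\begin{lemma}\label{limit}
Take degree sequences along which $M\to\infty$, $d_i/\sigma\to\theta_i$ for each $i\geq1$, and $h\to h_\infty\in[1,\infty]$. Then $\theta\in\Theta$. For fixed $k$, the restriction of a uniform shape to $\{1,\ldots,k\}$ converges in law to the line-breaking shape with parameter $\theta$. Jointly with this convergence:
\begin{enumerate}[(a)]
\item if $h_\infty=\infty$, then $(n_e/h)\Rightarrow(|I_e|)$;
\item if $h_\infty<\infty$, then $\theta$ is discrete and $(n_e)\Rightarrow(\Pi(I_e))$, where $\Pi$ counts the points $\xi_{i,j}$ and those of an independent Poisson process of rate $h_\infty-\sum_i\theta_i\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
As $\sigma\to\infty$, we have $\sum_{1\le i\le J}\theta_i^2=\lim\sum_{i\le J}d_i(d_i-1)/\sigma^2\le1$. So $\theta\in\Theta$, and in particular $\theta_J\to0$ as $J\to\infty$.

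Generate the uniform word by placing $d_i$ independent uniform points of colour $i$ in $(0,\sigma)$ and reading the colours from left to right. Call each repeat a cut point, and let its glue point be the first point of the same colour. By the Foata--Fuchs code, line-breaking with these points gives the restricted shape, and $n_e$ is the number of points in $I_e$.

Fix a window $(0,x]$ and an integer $J$. In the window, the first $J$ colours converge in total variation to independent Poisson processes of rates $\theta_1,\ldots,\theta_J$. The probability that some later colour has three or more points there is at most $x^3d_J/\sigma$. Independently for each $i>J$, colour $i$ has exactly two points there with probability
\[
q_i=\binom{d_i}2(x/\sigma)^2(1-x/\sigma)^{d_i-2},
\]
and these two points are then uniform on $\{0<a<b\le x\}$. As $M\to\infty$ and then $J\to\infty$, we have $\max_{i>J}q_i\to0$ and $\sum_{i>J}q_i\to\theta_0^2x^2/2$. By Poisson approximation, these pairs converge in total variation to the pair process of intensity $\theta_0^2$. In the limiting construction, the processes with $i>J$ produce a cut point in the window with probability at most $x^2\sum_{i>J}\theta_i^2$. Hence the cut points in the window, with their glue points, converge in total variation. Since $x$ is arbitrary, so do the shape and the intervals $I_e$.

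The number of points in $(0,x]$ has mean $hx$ and variance at most $hx$. In case (a), this number divided by $h$ tends to $x$ in probability, and by monotonicity the convergence is locally uniform in $x$. This proves (a).

In case (b), $\sum_{i\ge1}\theta_i\le h_\infty$ and $\sum_{i>J}d_i(d_i-1)/\sigma^2\le hd_J/\sigma$, so $\theta_0=0$. In the window, the pooled points of colours $i>J$ converge in total variation to a Poisson process of rate $h_\infty-\sum_{1\le i\le J}\theta_i$, independent of the first $J$ colours. They include a repeat with probability at most $x^2hd_J/\sigma$. Letting $J\to\infty$ proves (b).
\end{proof}

Every sequence of degree sequences with $M\to\infty$ has a subsequence to which Lemma \ref{limit} applies. Along it, $R/h$ is tight, where $R=\sum_en_e$. Since $h\le\sqrt M$, it follows that for fixed $k$
\begin{equation}\label{few}
R/N\to0\text{ in probability as }N\to\infty,\text{ uniformly over degree sequences.}
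\end{equation}

We also need to compare sampling with and without replacement when $R=o(N)$. Bounds of order $R/N$ for product functions are known \cite{Bo}. The following one has a short proof.

\begin{lemma}\label{replace}
Let $Y_1,\ldots,Y_R$ be drawn without replacement from positive numbers $y_1,\ldots,y_N$, where $R<N$, and put $G(\lambda)=N^{-1}\sum_i\exp(-\lambda y_i)$. If $\lambda_1,\ldots,\lambda_R\in[a,b]\subset(0,\infty)$, then
\[
\Big|E\exp\Big(-\sum_j\lambda_jY_j\Big)-\prod_jG(\lambda_j)\Big|\le\frac ba\,\frac R{N-R}.
\]
\end{lemma}
\begin{proof}
Put $W_r=\exp(-\sum_{j\le r}\lambda_jY_j)$ and $G_j=G(\lambda_j)$. Conditioning on the first $r$ draws gives
\[
\delta_r:=EW_{r+1}-G_{r+1}EW_r=\frac1{N-r}E\Big[W_r\Big(\sum_{j\le r}\big(1-\exp(-\lambda_{r+1}Y_j)\big)-r(1-G_{r+1})\Big)\Big].
\]
With $z=\sum_{j\le r}Y_j$, the product of $W_r$ and the inner sum is at most $bz\exp(-az)\le b/a$. Hence
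\[
-R(1-G_{r+1})\le(N-R)\delta_r\le b/a.
\]
The difference to be bounded equals $\sum_{r=0}^{R-1}\delta_r\prod_{j>r+1}G_j$. The upper bound follows at once. The lower bound follows because $\sum_r(1-G_{r+1})\prod_{j>r+1}G_j$ telescopes to at most one.
\end{proof}

\subsection{Estimation and the representation}
We prove Theorem \ref{est} first, because it gives the uniqueness in Theorem \ref{main}.

\medskip
\noindent\textbf{Proof of Theorem \ref{est}}. (1) Let $C_i(x)$ count the points $\xi_{i,j}<x$, and let $C_0(x)$ count the pairs $(a,b)$ with $b<x$. The degree sequence of $T_k$ consists of those $C_i(\eta_k)$, $i\ge1$, that are at least $2$, together with $C_0(\eta_k)$ entries equal to $2$. Thus $\sigma_k^2=V(\eta_k)$, where
\[
V(x)=2C_0(x)+\sum_{i\ge1}C_i(x)(C_i(x)-1),\qquad EV(x)=x^2,\qquad\operatorname{Var}V(x)\le4x^3+2x^2.
\]
Chebyshev's inequality along $x=n^2$, the Borel--Cantelli lemma and monotonicity give $V(x)/x^2\to1$ almost surely. So $\sigma_k/\eta_k\to1$.

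For each $i\ge1$, $C_i(x)/x\to\theta_i$. Given $\epsilon>0$, choose $J$ with $3\theta_J/\epsilon\le1/2$. For $\epsilon x\ge2$, the Poisson tail bound gives
\[
P\Big(\sup_{i>J}C_i(x)\ge\epsilon x\Big)\le\sum_{i>J}(3\theta_i/\epsilon)^{\epsilon x}\le(3/\epsilon)^22^{2-\epsilon x}.
\]
Hence $\limsup_x\sup_{i>J}C_i(x)/x\le\epsilon$ almost surely, and the ranked degrees converge as claimed.

(2) Since $\theta$ is continuous, for every $\rho$ there is a homogeneous Poisson process of rate at least $\rho$ all but finitely many of whose points are cut points. Indeed, if $\sum_i\theta_i=\infty$ we superpose finitely many of the $\xi$ processes. If $\theta_0>0$ we thin the cut points of the pairs, which have intensity $\theta_0^2x\,dx$. Subdividing intervals decreases the sum of their squared lengths, so $\limsup_k\eta_k^{-1}\sum_e|I_e|^2\le2/\rho$. Therefore $\sum_e|I_e|^2=o(\eta_k)$ almost surely.

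Given the intervals, the variables $1-\exp(-\lambda X_e)$ are independent and lie in $[0,1]$. Their sum has conditional mean
\[
\sum_e\big(1-\exp(-|I_e|\Phi(\lambda))\big)=\eta_k\Phi(\lambda)+o(\eta_k)
\]
and conditional variance at most $\eta_k\Phi(\lambda)$. This proves (2).

(3) The points $\xi_{i,j}$ in $(0,\eta_k]$ are the $k$ cut points and one first point for each index $i$ seen so far. The indices of successive points are i.i.d., so almost surely only $o(k)$ distinct indices have been seen. There are at least $k$ branches, and each $I_e$ contains a point. Hence all but $o(k)$ of the points are alone in their intervals. The strong law for the weights gives (3). \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{main}}. Condition (b) is equivalent to the conclusion of Lemma \ref{inherit} holding for each $T_k$. In that form it is preserved by mixtures and by weak limits.

\smallskip
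\noindent\emph{(b) implies (a).} Choose $k\ge\max B$ and apply Lemma \ref{inherit} to $T_k$, with $t=t'$.

\smallskip
\noindent\emph{(c) implies (b).} Given $\theta$ and a large $n$, form a degree sequence from those $\lfloor n\theta_i\rfloor$, $i\ge1$, that are at least $2$, together with $\lfloor n^2\theta_0^2/2\rfloor$ entries equal to $2$. As $n\to\infty$, $\sigma/n\to1$ and $d_i/\sigma\to\theta_i$. Moreover $h\to\infty$ if $\theta$ is continuous, and $h\to\sum_i\theta_i$ if $\theta$ is discrete. Give a uniform shape with this degree sequence i.i.d.\ lengths, distributed as $Z(1/h)$ in the first case and with law $\nu$ in the second. If $G$ is the Laplace transform of one length, the restriction to $\{1,\ldots,k\}$ satisfies
\begin{equation}\label{laplace}
E\Big[\exp\Big(-\sum_e\lambda_eX_e\Big);\ \sh(T_k)=t\Big]=E\Big[\prod_eG(\lambda_e)^{n_e};\ \sh(T_k)=t\Big].
\end{equation}
By Lemma \ref{limit}, this converges to the corresponding transform under $P_{\theta,\Phi}$ or $P_{\theta,\nu}$. The approximating trees are mixtures of laws $Q_{d,y}$, so Lemma \ref{inherit} gives (b).

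\smallskip
\noindent\emph{(a) implies (c).} Let $P$ be the law of the model. Let $\Omega$ be the product, over $k$, of the spaces of $\{1,\ldots,k\}$-shapes with lengths in $[0,\infty]$. It is compact and metrizable. Let $\Omega^\circ$ be the subset on which all lengths lie in $(0,\infty)$. We regard a law $Q_{d,y}$ with $K$ leaves as a law on $\Omega$, by taking restrictions for $k\le K$ and fixed trees for $k>K$.

\emph{Step 1: $P$ is a mixture of limits of laws $Q_{d,y}$.} Let $Q^K$ be the random law $Q_{d,y}$ in which $d$ and $y$ are the degree sequence and the lengths of $T_K$. Fix $k$. On the event $\sh(T_K)=u$, the tree $T_k$ is a function of the lengths of $R=R(u)$ specified branches of $u$. Suppose $R(u)\le(N-3)/2$. By Theorem \ref{rigid} and uniqueness of Laplace transforms, the sub-probability law of $R(u)$ lengths on this event is unchanged if $u$ is replaced by any shape with the same degree sequence. Averaging over those shapes shows that this law is the same under $P$ as under $E[Q^K]$. The two laws of $T_k$ therefore differ in total variation by at most $P(R>(N-3)/2)$. This tends to zero as $K\to\infty$, by Theorem \ref{rigid} and \eqref{few}. Hence $E[Q^K]\to P$ weakly.

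The probability measures on $\Omega$ form a compact metrizable space. Along a subsequence, $Q^K$ thus converges in distribution to a random law $Q$, and $E[Q]=P$. By Skorokhod's representation theorem, $Q$ is almost surely a weak limit of laws $Q_{d,y}$ with $N\to\infty$. Since $P(\Omega^\circ)=1$, also $Q(\Omega^\circ)=1$ almost surely.

\emph{Step 2: identification of the limits.} Let $Q$ now be a fixed weak limit of laws $Q_{d,y}$ with $N\to\infty$, and suppose $Q(\Omega^\circ)=1$. Pass to a subsequence to which Lemma \ref{limit} applies. Let $G$ be the Laplace transform of the empirical distribution of $y$. By \eqref{few} and Lemma \ref{replace}, equation \eqref{laplace} holds under $Q_{d,y}$ up to an error $o(1)$, for any fixed positive $\lambda_e$.

Suppose first that $h_\infty=\infty$. Let $\ell$ be the Laplace transform of the length of $T_1$ under $Q$. Then $0<\ell(\lambda)<1$ for $\lambda>0$, with $\ell(0+)=1$ and $\ell(\infty)=0$. By \eqref{laplace} with $k=1$ and Lemma \ref{limit}(a), every limit point $z\in[0,\infty]$ of $-h\log G(\lambda)$ satisfies $E\exp(-z\eta_1)=\ell(\lambda)$. This equation has exactly one solution. Therefore
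\[
-h\log G(\lambda)\to\Phi(\lambda)\in(0,\infty),\qquad\Phi(0+)=0,\qquad\Phi(\infty)=\infty.
\]
For each $x>0$, $\exp(-x\Phi)=\lim G^{\lfloor xh\rfloor}$ is then the Laplace transform of a probability law on $(0,\infty)$. So $\Phi$ is the exponent of a strictly increasing, unkilled subordinator $Z$. For every $k$, the right side of \eqref{laplace} tends to
\[
E\Big[\exp\Big(-\sum_e|I_e|\Phi(\lambda_e)\Big);\ \sh(T_k)=t\Big].
\]
If $\theta$ is continuous, this shows that $Q=P_{\theta,\Phi}$. If $\theta$ is discrete, the gaps between successive points $\xi_{i,j}$ are i.i.d.\ exponential and independent of the indices $i$ of the points. The increments of $Z$ over these gaps are then i.i.d.\ weights with some law $\nu$ on $(0,\infty)$, and $Q=P_{\theta,\nu}$.

Suppose next that $h_\infty<\infty$, so that $\theta$ is discrete. Along a further subsequence, the empirical distribution of $y$ converges to a law $\nu_0$ on $[0,\infty]$. By Lemma \ref{limit}(b) and \eqref{laplace}, the transforms of $Q$ are those obtained by giving each point of $\Pi$ an independent weight with law $\nu_0$. Transfer the weight of each additional Poisson point to the next point $\xi_{i,j}$ on its right. This changes no branch length. The numbers of additional points in successive gaps are i.i.d.\ geometric and independent of the indices, so the new weights are i.i.d.\ with some law $\nu$ on $[0,\infty]$. An atom of $\nu$ at $0$ or $\infty$ would give the length of $T_1$ an atom there, contrary to $Q(\Omega^\circ)=1$. Thus $Q=P_{\theta,\nu}$.

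\emph{Step 3: measurability and uniqueness.} The map from parameters to laws is Borel, being a pointwise limit of the Borel approximations used above for (c)$\Rightarrow$(b). It is injective by Theorem \ref{est}, so its inverse is Borel by the Lusin--Souslin theorem. Steps 1 and 2 now give (c). Finally, under any mixture, the statistics in Theorem \ref{est} converge in probability to the random parameters. The mixing measure is the joint law of these limits, and is therefore determined by $P$. \qed

\subsection{Binary trees}
For $\theta=0$, the shape and the interval lengths $(|I_e|)$ have density $s\exp(-s^2/2)$, where $s=\sum_e|I_e|$ \cite{A3}. Hence $\eta_k^2$ is $\chi^2_{2k}$, and $(|I_e|/\eta_k)$ is independent of $\eta_k$ and distributed as $2k-1$ i.i.d.\ exponential variables divided by their sum. It follows that
\begin{equation}\label{crt}
\eta_k-\sqrt{2k}\Rightarrow N(0,\tfrac12),\quad E\sum_e|I_e|^2=2,\quad\sum_e|I_e|^2\xrightarrow{P}2,\quad E\sum_e|I_e|^3=O(k^{-1/2}).
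\end{equation}

\medskip
\noindent\textbf{Proof of Corollary \ref{binary}}. If $\theta_1>0$, the degree of the vertex $\xi_{1,1}$ is unbounded. If $\theta=0$, every $T_k$ is binary. The first assertion thus follows from Theorem \ref{main}.

If $Z(x)=cx$, the model is a multiple of the Brownian CRT. It is compact by \cite{A1}, and its longest branch tends to zero by \eqref{crt}. Otherwise there is an $\epsilon>0$ such that $Z$ has infinitely many jumps larger than $\epsilon$. For all large $k$, the branch whose interval contains the first such jump is longer than $\epsilon$. Also, for infinitely many $j$, leaf $j+1$ is at distance more than $\epsilon$ from $T_j$, so the tree is not totally bounded. Each of (a) and (b) therefore holds exactly when the mixing measure is carried by pure drifts, which is (c). \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{student}}. We have $s_k=Z(\eta_k)$, so
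\[
s_k-\mu\sqrt{2k}=\big(Z(\eta_k)-\mu\eta_k\big)+\mu\big(\eta_k-\sqrt{2k}\big).
\]
If $v=0$, the first term vanishes. By \eqref{crt}, the second converges to $N(0,\mu^2/2)$, and $2k\hat w\to2\mu^2-\frac32\mu^2=\mu^2/2$ in probability.

If $v>0$, the second term is bounded in probability. The central limit theorem for $Z$, which is independent of $\eta_k$, gives
\begin{equation}\label{clt}
(2k)^{-1/4}\big(s_k-\mu\sqrt{2k}\big)\Rightarrow N(0,v).
\end{equation}
Let $D(x)$ be the sum of the squared jumps of $Z$ in $(0,x]$. It is a subordinator with mean $vx$, so $D(\eta_k)/\sqrt{2k}\to v$ in probability. The difference $\sum_eX_e^2-D(\eta_k)$ is nonnegative and has mean $\mu^2E\sum_e|I_e|^2=2\mu^2$. Hence $\sqrt{2k}\,\hat w\to v$ in probability.

In both cases, with $w_k=(v\sqrt{2k}+\mu^2/2)/(2k)$, we have $(\hat\mu-\mu)/\sqrt{w_k}\Rightarrow N(0,1)$ and $\hat w/w_k\to1$ in probability. Slutsky's theorem and the independence of the two trees give (2).

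The $\chi^2$ test accepts only if $s_k-\mu\sqrt{2k}$ lies in a bounded interval. For independent copies $s_k$ and $s_k'$, the $F$ test accepts only if $s_k/s_k'-1=O(k^{-1/2})$. When $v>0$, both events have probability tending to zero by \eqref{clt}. This proves (1). \qed

\end{document}
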